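# SEQUENTIAL OPTIMALITY CERTIFICATES WITHOUT QUALIFICATION CONDITIONS: OPTIMAL COMPLEXITY IN HILBERT SPACES AND A CHARACTERIZATION OF SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the objects that appear in sequential subdifferential formulas: points that agree up to $\delta$, with exact subgradients that cancel up to $\varepsilon$. In Hilbert spaces, if a nearly feasible level set has radius $R$ and the objective varies on it by at most $\Delta$, then $O\big(\frac R\delta(1+\log^+\frac{\Delta}{R\varepsilon})\big)$ proximal steps suffice. No qualification condition or Lagrange multiplier is assumed. For $\delta\le R/12$ and $\Delta\ge eR\varepsilon$, this order is optimal among deterministic methods in infinite dimension. In a Banach space, the number and size of the steps can be bounded uniformly over normalized data if and only if the space is superreflexive. We give applications to multi-composed convex problems and to monotone inclusions.

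*2020 Mathematics Subject Classification.* 90C25, 90C46, 90C60, 47H05, 46B10.

*Key words and phrases.* Sequential subdifferential, multi-composed optimization, Douglas–Rachford splitting, oracle complexity, superreflexive space.

## 1. Introduction

When qualification conditions fail, a convex problem may have no Lagrange multiplier. Its solutions can still be characterized by exact subgradients, taken at nearby points, whose sum tends to zero. Formulas of this kind were obtained by Thibault [20] and by Boţ, Csetnek and Wanka [5]. Laghdir, Dali and Moustaid [11] extended them to sums of $m$ functions and to multi-composed functions $f+\varphi\circ\psi+g\circ h_1\circ\dots\circ h_p$ on Banach spaces. These are existence theorems. To use them, one needs to know how to find the points and the subgradients by handling each function separately, and at what cost.

Let $\delta$ be the tolerance on the disagreement of the points and $\varepsilon$ the tolerance on the sum of the subgradients. Suppose first that the space is a Hilbert space, and that there are a solution of norm at most $R$ and a multiplier of norm at most $\Lambda$. Then accelerated Douglas–Rachford splitting needs $O(R/\delta+\Lambda/\varepsilon)$ proximal steps [10, 12]. Its $O(1/N)$ rate is optimal for general fixed point problems [16], whereas the residual of the unaccelerated method can be of order $N^{-1/2}$ [6]. These bounds are void when no multiplier exists. For that case, Douglas–Rachford splitting is analysed asymptotically in [18], and there are complexity bounds for penalty methods [14] and level-set methods [2]. The latter bounds concern the objective value and the infeasibility, and not the subgradient residual. One may also relax the constraint by $\delta$. This creates a multiplier of norm $O(\Delta/\delta)$, where $\Delta$ is the range of the objective, and leads to $O(R/\delta+\Delta/(\delta\varepsilon))$ steps.

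This work has two main results. The first concerns Hilbert spaces. If the nearly feasible part of a level set lies in a ball of radius $R\ge\delta$, and the objective varies on it by at most $\Delta$, then

$$22\,\frac R\delta\Big(1+\log^+\frac{2\Delta}{R\varepsilon}\Big)$$

steps suffice (Theorem 3.3). So, for fixed $\delta$, the subgradient residual converges *linearly*, without strong convexity, error bound or qualification condition. For $\delta\le R/12$, every deterministic method in infinite dimension needs $\frac{R}{6\delta}\log\frac{\Delta}{R\varepsilon}$ steps, even on problems that have multipliers (Theorem 3.5). For $\delta=\varepsilon\to0$ and fixed $R,\Delta$, the exact order is therefore $\varepsilon^{-1}\log\varepsilon^{-1}$. The second result says that a Banach space admits a method with uniformly bounded number and size of steps, for all normalized pairs of convex functions, exactly when it is superreflexive (Theorem 4.4).

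Our bounds concern residuals and the excess of the objective over its optimal value. We claim no rate for the distance to a solution, or for the amount by which a nearly feasible point may fall below the optimal value.

The Hilbert space method lets the Douglas–Rachford step grow geometrically and shrinks the primal iterate by the same ratio. Variable steps [13] and shrinking [4] are both known. The new point is that their combination makes an *indefinite* quadratic form decrease (Lemma 3.1). This extends the residual monotonicity of He and Yuan [8]. The Banach space method is in the spirit of recursive regularization [1, 7]. The lower bound in Section 3 uses the resisting-oracle technique of [15, 21]. For the related role of uniform convexity in online optimization, see [19].

Section 2 defines the certificates and recalls the results that we use. Section 3 treats Hilbert spaces and Section 4 treats Banach spaces. In Section 5 we compute the sequences of [11] for multi-composed problems, and we treat monotone inclusions.

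## 2. Notations, definitions and preliminaries

All spaces are real. We write $\iota_C$ for the indicator function of a set $C$, $N_C=\partial\iota_C$ for its normal cone, and $\log^+t=\max\{0,\log t\}$.

Let $E$ be a Banach space, $V\subseteq E$ a closed subspace with annihilator $V^\perp$, and $F:E\to\mathbb R\cup\{+\infty\}$ a proper, convex and lower semicontinuous function. We consider the problem

$$(P)\qquad \inf_{a\in V}F(a),$$

and we put $V_t:=\{a\in E:\operatorname{dist}(a,V)\le t\}$. The minimization of a sum $f_1+\dots+f_m$ on $X$ corresponds to $E=X^m$, $F(x_1,\dots,x_m)=\sum_i f_i(x_i)$ and the diagonal $V$. Multi-composed problems are put in this form in Section 5.

**Definition 2.1.** A pair $(a,a^*)$ with $a^*\in\partial F(a)$ is a *$(\delta,\varepsilon)$-certificate* if there is $\lambda\in V^\perp$ such that

$$\operatorname{dist}(a,V)\le\delta,\qquad \|a^*+\lambda\|\le\varepsilon,\qquad \langle\lambda,a\rangle\ge0 .$$

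For a sum, the first two conditions say that the $x_i$ nearly agree and that $\sum_i x_i^*$ nearly vanishes. The third replaces the coupling conditions of [11, 20]. It gives

$$F(v)\ge F(a)+\langle a^*,v-a\rangle\ge F(a)-\varepsilon\|v-a\|,\qquad\forall v\in V.\tag{2.1}$$

**Lemma 2.2.** *Let $D=V_{\delta/2}$, $b\in D$ and $\lambda\in N_D(b)$. Then $\lambda\in V^\perp$ and $\langle\lambda,b\rangle=\frac\delta2\|\lambda\|$. If moreover $a^*\in\partial F(a)$ and $\|a-b\|\le\delta/2$, then $(a,a^*)$ is a $(\delta,\|a^*+\lambda\|)$-certificate, with this $\lambda$.*

*Proof.* The supremum of $\lambda$ on $D$ is $\langle\lambda,b\rangle$. It is finite, so $\lambda\in V^\perp$, and then it equals $\frac\delta2\|\lambda\|$. If $\|a-b\|\le\delta/2$, then $a\in V_\delta$ and $\langle\lambda,a\rangle\ge\langle\lambda,b\rangle-\frac\delta2\|\lambda\|=0$. □

In a Hilbert space, $J_{\gamma A}=(I+\gamma A)^{-1}$ is the resolvent of a maximal monotone operator $A$, and $\operatorname{prox}_{\gamma F}=J_{\gamma\partial F}$. See [3] for their standard properties. A *proximal step* is one evaluation of $\operatorname{prox}_{\gamma F}$. For a sum, it consists of one separate evaluation for each $f_i$. Projections onto $V_t$ do not involve $F$ and are not counted.

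We shall use three known results.

**Theorem 2.3** ([12]). *Let $T$ be a nonexpansive self-map of a Hilbert space with a fixed point $\hat w$. If $w_0=0$ and $w_{k+1}=\frac{k+1}{k+2}Tw_k$, then $\|w_k-Tw_k\|\le2\|\hat w\|/(k+1)$.*

**Theorem 2.4** ([17, 22]). *Every superreflexive space has an equivalent norm such that, for some $s\in(1,2]$ and $S>0$, the function $\omega=\|\cdot\|^s/s$ has a derivative $j$ satisfying*

$$\omega(x+h)\le\omega(x)+\langle j(x),h\rangle+\frac Ss\|h\|^s,\qquad\forall x,h.\tag{2.2}$$

**Theorem 2.5** ([9]). *If $X$ is not superreflexive, then for every $J$ there are $y_1,\dots,y_J\in X$ and $y_1^*,\dots,y_J^*\in X^*$, all of norm at most $1$, with $\langle y_k^*,y_l\rangle=\frac12$ for $k\le l$ and $\langle y_k^*,y_l\rangle=0$ for $k>l$.*

## 3. The complexity of sequential certificates in Hilbert spaces

In this section $E$ is a Hilbert space. We first describe the method for two maximal monotone operators $A$ and $B$ on $E$. Its parameters are an integer $M\ge1$ and a number $\gamma_0>0$. Put

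$$\sigma=\frac1{M+1},\qquad q=1-\sigma,\qquad\kappa=\frac{\sigma^2}{q}\le\frac1{M^2},\qquad\gamma_n=\gamma_0q^{-n}.$$

**Phase 1.** Let $T=(2J_{\gamma_0A}-I)(2J_{\gamma_0B}-I)$ and compute $w_M$ as in Theorem 2.3. Set $b_0=J_{\gamma_0B}w_M$ and $\lambda_0=(w_M-b_0)/\gamma_0$.

**Phase 2.** For $n\ge1$, set

$$\begin{aligned}a_n&=J_{\gamma_nA}(qb_{n-1}-\gamma_n\lambda_{n-1}),&\qquad a_n^*&=(qb_{n-1}-a_n)/\gamma_n-\lambda_{n-1},\\ b_n&=J_{\gamma_nB}(a_n+\gamma_n\lambda_{n-1}),&\lambda_n&=\lambda_{n-1}+(a_n-b_n)/\gamma_n.\end{aligned}$$

For the analysis only, let $a_0=J_{\gamma_0A}(b_0-\gamma_0\lambda_0)$ and $a_0^*=(b_0-a_0)/\gamma_0-\lambda_0$. Then $a_n^*\in Aa_n$ and $\lambda_n\in Bb_n$ for all $n\ge0$. For $n\ge0$ define

$$u_n=a_n-b_n,\qquad r_n=a_n^*+\lambda_n,\qquad d_n=-(\gamma_nr_n+\sigma b_n)/q .$$

For $n\ge1$, the formulas of Phase 2 give

$$u_n=\gamma_n(\lambda_n-\lambda_{n-1}),\qquad d_n=b_n-b_{n-1},\qquad\gamma_nr_n=qb_{n-1}-b_n=-d_n-\sigma b_{n-1}.\tag{3.1}$$

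**Lemma 3.1.** *One has $\langle d_n,u_n\rangle\ge0$ for $n\ge1$, and the sequence*

$$\mathcal E_n:=(1+\kappa)\|u_n\|^2+\|d_n\|^2-\kappa\|a_n\|^2\qquad(n\ge0)$$

*is nonincreasing.*

*Proof.* Fix $n\ge1$. The monotonicity of $B$ and (3.1) give $\langle d_n,u_n\rangle\ge0$.

Write $u'=u_n-u_{n-1}$ and $d'=d_n-d_{n-1}$. The definition of $d_{n-1}$ gives $\gamma_nr_{n-1}=-d_{n-1}-(\sigma/q)b_{n-1}$. Since $\sigma/q-\sigma=\kappa$, we obtain from (3.1)

$$\gamma_n(a_n^*-a_{n-1}^*)=\gamma_n(r_n-r_{n-1})-u_n=-d'+\kappa b_{n-1}-u_n .$$

Also $a_n-a_{n-1}=d_n+u'$. The monotonicity of $A$ therefore yields

$$2\langle d_n+u',\,d'+u_n\rangle\le2\kappa\langle b_{n-1},\,d_n+u'\rangle.\tag{3.2}$$

The left-hand side equals

$$\big(\|u_n\|^2+\|d_n\|^2\big)-\big(\|u_{n-1}\|^2+\|d_{n-1}\|^2\big)+\|u'+d'\|^2+2\langle d_n,u_n\rangle .$$

Put $c_n=\|b_n\|^2+2\langle b_n,u_n\rangle=\|a_n\|^2-\|u_n\|^2$. The right-hand side of (3.2) equals

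$$\kappa\big(c_n-c_{n-1}-\|d_n\|^2-2\langle d_n,u_n\rangle\big).$$

Since $\mathcal E_n=\|u_n\|^2+\|d_n\|^2-\kappa c_n$ and $\langle d_n,u_n\rangle\ge0$, it follows that $\mathcal E_n\le\mathcal E_{n-1}$. □

**Lemma 3.2.** *Suppose that $\hat\lambda\in B\hat a$ and $-\hat\lambda\in A\hat a$, where $\|\hat a\|\le R$ and $\gamma_0\|\hat\lambda\|\le R$. Then $\|b_0\|\le3R$ and $\mathcal E_0\le29R^2/M^2$.*

*Proof.* The point $\hat w=\hat a+\gamma_0\hat\lambda$ satisfies $J_{\gamma_0B}\hat w=\hat a$, $T\hat w=\hat w$ and $\|\hat w\|\le2R$. By induction, $\|w_k-\hat w\|\le\|\hat w\|$ for all $k$. Hence $\|b_0-\hat a\|\le2R$, and $\|b_0\|\le3R$.

Since $Tw_M-w_M=2u_0$, Theorem 2.3 gives $\|u_0\|\le2\sigma R$. Therefore $(1+\kappa)\|u_0\|^2\le4R^2/M^2$. Finally $\gamma_0r_0=-u_0$, so that $\|d_0\|\le5\sigma R/q=5R/M$. □

We now return to $(P)$. For numbers $0<\delta\le R$ and $\Delta>0$, consider the following assumption.

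**(A)** *There is $z\in V\cap\operatorname{dom}F$ such that every $a\in V_\delta$ with $F(a)\le F(z)$ satisfies $\|a\|\le R$ and $F(a)\ge F(z)-\Delta$.*

The point $z$ need not be known. If (A) holds, it also holds for every smaller $\delta$, with the same $R$ and $\Delta$. In finite dimension it holds, for some $R$ and $\Delta$, whenever $(P)$ is feasible and has a nonempty bounded solution set, because the set in (A) has the same recession cone. For example, it covers the minimization of a linear function over the intersection of two tangent discs, where a multiplier usually does not exist.

**Theorem 3.3.** *Assume* (A). *Run the method with*

$$A=\partial F,\qquad B=N_D,\qquad D=V_{\delta/2},\qquad M=\lceil20R/\delta\rceil,\qquad\gamma_0=\frac{\delta R}{2\Delta}.$$

(a) *For every $n\ge1$, the pair $(a_n,a_n^*)$ is a $\big(\delta,\frac{2\Delta}Rq^n\big)$-certificate, and $\|a_n\|\le6R$.*

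(b) *For every $\varepsilon>0$, a $(\delta,\varepsilon)$-certificate is obtained in at most*

$$22\,\frac R\delta\Big(1+\log^+\frac{2\Delta}{R\varepsilon}\Big)\tag{3.3}$$

*proximal steps.*

(c) *There is $\lambda_\infty\in V^\perp$ with $\|\lambda_n-\lambda_\infty\|\le\frac{M\Delta}Rq^n$. For every weak cluster point $a_\infty$ of $(a_n)$, the pair $(a_\infty,-\lambda_\infty)$ is a $(\delta,0)$-certificate.*

*Proof.* (a) By (A), $F$ attains its minimum on $D$ at a point $\hat a$ with $\|\hat a\|\le R$. Since $z\in\operatorname{dom}F\cap\operatorname{int}D$, there is $\hat\lambda\in N_D(\hat a)$ with $-\hat\lambda\in\partial F(\hat a)$. By Lemma 2.2,

$$\Delta\ge F(z)-F(\hat a)\ge\langle\hat\lambda,\hat a-z\rangle=\tfrac\delta2\|\hat\lambda\|.$$

Thus $\gamma_0\|\hat\lambda\|\le R$, and Lemma 3.2 applies. As $\|z\|\le R$, we have $\|b_0-z\|\le4R$.

We prove by induction that $\|b_n-z\|\le4R$ for all $n$. Assume this for $n-1$, so that $\|b_{n-1}\|\le5R$. Let $t=(\|u_n\|^2+\|d_n\|^2)^{1/2}$. Since $a_n=b_{n-1}+d_n+u_n$, Lemmas 3.1 and 3.2 give

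$$M^2t^2\le29R^2+\|a_n\|^2\le29R^2+(5R+\sqrt2\,t)^2 .$$

Hence $Mt\le\sqrt{54}\,R+\sqrt2\,t$. As $M\ge20$, we get

$$t\le8R/M\le\delta/2.\tag{3.4}$$

By Lemma 2.2, $a_n\in V_\delta$, $\lambda_n\in V^\perp$ and $\langle\lambda_n,a_n\rangle\ge0$.

If $F(a_n)\le F(z)$, then $\|a_n\|\le R$ by (A), and $\|b_n-z\|\le2R+\delta/2\le4R$. Otherwise,

$$0<\langle a_n^*,a_n-z\rangle\le\langle r_n,a_n-z\rangle .$$

Multiply by $2\gamma_n$, and use (3.1), (3.4) and $\langle d_n,u_n\rangle\ge0$. This gives

$$\begin{aligned}0&<2\langle qb_{n-1}-b_n,\,b_n-z\rangle-2\langle d_n+\sigma b_{n-1},\,u_n\rangle\\&\le\|qb_{n-1}-z\|^2-\|b_n-z\|^2+5\sigma R\delta .\end{aligned}$$

By convexity, $\|qb_{n-1}-z\|^2\le q\|b_{n-1}-z\|^2+\sigma\|z\|^2$. Therefore $\|b_n-z\|^2\le16qR^2+6\sigma R^2\le16R^2$, and the induction is complete.

So (3.4) holds for all $n\ge1$, and $\|a_n\|\le5R+\delta/2\le6R$. By (3.1), $\gamma_n\|r_n\|\le13R/M\le\delta$, that is, $\|r_n\|\le\frac{2\Delta}Rq^n$. Lemma 2.2 now gives (a).

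(b) Since $q^n\le e^{-n/(M+1)}$, some $n\le1+(M+1)\log^+\frac{2\Delta}{R\varepsilon}$ is sufficient. The total number of steps is $M+n$, and $M+1\le22R/\delta$.

(c) By (3.1) and (3.4), $\|\lambda_n-\lambda_{n-1}\|\le\frac\Delta Rq^n$. Summing the tail gives the estimate. Then $a_n^*\to-\lambda_\infty$ in norm. The graph of $\partial F$ is sequentially weak-strong closed, and the conditions $a_n\in V_\delta$ and $\langle\lambda_n,a_n\rangle\ge0$ pass to the limit. □

Part (c) says that the multipliers converge linearly to an exact Lagrange multiplier of the problem obtained from $(P)$ by translating $V$ by at most $\delta$.

Without bounded level sets, we recover the order mentioned in the introduction.

**Corollary 3.4.** *Let $z\in V\cap\operatorname{dom}F$ with $\|z\|\le\rho$, and let $F\ge F(z)-\Delta$ on $V_\delta$. Then a $(\delta,\varepsilon)$-certificate is obtained in at most $22\max\{1,\,2\rho/\delta,\,32\Delta/(\delta\varepsilon)\}$ proximal steps.*

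*Proof.* Put $R=\max\{\delta,2\rho,32\Delta/\varepsilon\}$, $\mu=\varepsilon/(12R)$ and $F_\mu=F+\frac\mu2\|\cdot\|^2$. A proximal step for $F_\mu$ is a rescaled proximal step for $F$. We have

$$\rho^2+2\Delta/\mu\le R^2\qquad\text{and}\qquad\Delta+\mu\rho^2/2\le R\varepsilon/4 .$$

Hence $F_\mu$ satisfies (A), with $R\varepsilon/4$ in place of $\Delta$. Theorem 3.3 yields, in at most $22R/\delta$ steps, a $(\delta,\varepsilon/2)$-certificate $(a,a^*)$ for $F_\mu$ with $\mu\|a\|\le\varepsilon/2$. The required pair is $(a,a^*-\mu a)$. □

We turn to the lower bound. Let $H$ be a Hilbert space, $E=H\times H$, $V$ the diagonal and $F(x_1,x_2)=f_1(x_1)+f_2(x_2)$. At each step, a *deterministic method* chooses two points and two step sizes, as arbitrary functions of the previous answers. It receives the corresponding proximal points of $f_1$ and $f_2$. Its output is also an arbitrary function of the answers.

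**Theorem 3.5.** *Let $H$ be infinite dimensional and $\delta\le R/12$. Suppose that a deterministic method with $N$ steps returns a $(\delta,\varepsilon)$-certificate for every pair $f_1,f_2$ satisfying* (A). *Then*

$$N\ge\frac{R}{6\delta}\log\frac{\Delta}{R\varepsilon}.$$

*This remains true if the method is only required to work when, in addition, $0\in\partial f_1(0)+\partial f_2(0)$.*

*Proof.* Let $\tau=1+6\delta/R\le3/2$. Fix an orthonormal family $(e_k)_{k\le0}$ whose orthogonal complement is infinite dimensional. For any extension to an orthonormal family $(e_k)_{k\in\mathbb Z}$, put

$$\nu_k=e_{k+1}-\tau e_k,\qquad m_k=e_k+\tau e_{k+1},\qquad v_l=\sum_{k\le l}\tau^ke_k,\qquad c=\frac{2\Delta}R\,\frac{v_0}{\|v_0\|},$$

$$U=\{\nu_k:k\text{ even}\}^\perp,\qquad W=\overline{\operatorname{span}}\{m_k:k\text{ odd}\}.$$

Define

$$f_1=\iota_{\{x\in U:\,\|x\|\le R/2\}}-\langle c,\cdot\rangle,\qquad f_2=\iota_W .$$

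Then $F(0)=0$ and $F\ge-\Delta$. A point of $V_\delta\cap\operatorname{dom}F$ has $\|x_1\|\le R/2$ and $\|x_2\|\le R/2+\sqrt2\,\delta$, so its norm is at most $R$. Thus (A) holds with $z=0$.

Since $\tau>1$, we can write $c=\sum_k\alpha_k\nu_k$ with $\alpha\in\ell_2(\mathbb Z)$. The even terms lie in $U^\perp$ and the odd terms lie in $W^\perp$. Hence $0\in\partial f_1(0)+\partial f_2(0)$.

We choose the family while the method runs. The point $\operatorname{prox}_{\gamma f_1}(y)$ is the projection of $P_U(y+\gamma c)$ onto the ball of radius $R/2$, and $\operatorname{prox}_{\gamma f_2}=P_W$, where

$$P_Uy=y-\sum_{k\text{ even}}\frac{\langle y,\nu_k\rangle}{1+\tau^2}\,\nu_k,\qquad P_Wy=\sum_{k\text{ odd}}\frac{\langle y,m_k\rangle}{1+\tau^2}\,m_k .$$

If $n\ge1$ and $y\perp e_k$ for all $k\ge n$, these proximal points depend only on the $e_k$ with $k\le n$. So, once the points of step $n$ are submitted, we choose $e_n$ orthogonal to the earlier $e_k$ and to all points submitted so far, and we answer by these formulas. Once the output $(x_1,x_2,x_1^*,x_2^*)$ is produced, we choose the $e_k$ with $k>N$ orthogonal also to these four vectors. All the answers are correct for the resulting pair $f_1,f_2$.

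The output is a certificate, so $\|x_1-x_2\|\le\sqrt2\,\delta$ and $\|x_1^*+x_2^*\|\le\sqrt2\,\varepsilon$. Write $x_1=x^\perp+\sum_k\xi_ke_k$, with $x^\perp$ orthogonal to all $e_k$. Since $x_1\in U$ and $x_2\in W$,

$$2\delta^2\ge\operatorname{dist}(x_1,W)^2=\|x^\perp\|^2+\sum_{k\in\mathbb Z}\frac{(\xi_{k+1}-\tau\xi_k)^2}{1+\tau^2}\ge\frac{(\tau-1)^2}4\|x_1\|^2 .$$

Thus $\|x_1\|\le\sqrt2\,R/3<R/2$. Consequently $x_1^*+c\in U^\perp$, and also $x_2^*\in W^\perp$.

Now $v_l\in U$ for odd $l$, and $v_l\in W$ for even $l$. Both $x_1^*+c$ and $x_2^*$ are orthogonal to $v_{N+1}-v_N$. Hence both are orthogonal to $v_N$, and

$$\sqrt2\,\varepsilon\ge\|x_1^*+x_2^*\|\ge\frac{\langle c,v_N\rangle}{\|v_N\|}=\frac{2\Delta}R\,\tau^{-N}.$$

The conclusion follows from $\log\tau\le6\delta/R$. □

**Remark 3.6.** For $\delta\le R/12$ and $\Delta\ge eR\varepsilon$, Theorems 3.3 and 3.5 agree up to an absolute constant. In this range, the mere existence of a multiplier does not lower the order of the cost. Taking $R=\Delta/(e\varepsilon)$ in Theorem 3.5 shows that the term $\Delta/(\delta\varepsilon)$ in Corollary 3.4 is also of optimal order when $\Delta\ge12e\,\delta\varepsilon$. So the logarithmic dependence on $\varepsilon$ is lost if no bound on the level set is given.

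## 4. Sequential certificates in Banach spaces

We first assume that the norm of $E$ satisfies (2.2), so that $E$ is reflexive. Let $s'=s/(s-1)$. The letter $C$ denotes constants depending only on $s$ and $S$. A *proximal step* now means the minimization of $F+\mu+L\omega(\cdot-y)$, for given $\mu\in E^*$, $L>0$ and $y\in E$.

Let $D=V_{\delta/2}$. For $\mu\in E^*$, $u\in E$ and $L>0$, consider

$$\Phi(a,b)=F(a)+\iota_D(b)+\langle\mu,a-b\rangle+L\omega(a-b-u).$$

Starting from $b_0\in D$, let $a_n$ minimize $\Phi(\cdot,b_{n-1})$, and let $b_n$ minimize $\Phi(a_n,\cdot)$. The minimizers exist by coercivity, and

$$a_n^*:=-\mu-Lj(a_n-b_{n-1}-u)\in\partial F(a_n),\qquad\lambda_n:=\mu+Lj(a_n-b_n-u)\in N_D(b_n).$$

**Lemma 4.1.** *If $\Phi(a_1,b_0)-\inf\Phi\le G$ and $t>0$, then $\|a_n^*+\lambda_n\|\le t$ for some $n\le1+CGL^{s'-1}t^{-s'}$.*

*Proof.* The function $\omega-\langle j(x),\cdot\rangle$ is minimal at $x$. Bound its value at $y+h$ by (2.2) and minimize over $h$. This gives

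$$\omega(y)-\omega(x)-\langle j(x),y-x\rangle\ge c\,\|j(y)-j(x)\|^{s'},\qquad c=S^{1-s'}/s' .$$

Since $\langle\lambda_n,b_n-b_{n-1}\rangle\ge0$, it follows that

$$\Phi(a_n,b_{n-1})-\Phi(a_n,b_n)\ge cL^{1-s'}\|a_n^*+\lambda_n\|^{s'}.$$

The sum of these decreases over $n$ is at most $G$. □

**Theorem 4.2.** *Assume* (2.2), *and let $0<\delta\le R$ and $\Delta,\varepsilon>0$. Suppose that $\|a\|\le R$ on $V_\delta\cap\operatorname{dom}F$, and that $F(z)-\inf F\le\Delta$ for some $z\in V$. Put $\ell=\max\{1,\lceil\log_2(\Delta/(R\varepsilon))\rceil\}$. Then a $(\delta,\varepsilon)$-certificate is obtained in at most*

$$C\big((R/\delta)^{s+s'}+\ell^{\,1+s'}(R/\delta)^{s'}\big)$$

*proximal steps.*

*Proof.* We first apply Lemma 4.1 with

$$\mu=0,\quad u=b_0=0,\quad L=3s\Delta(4/\delta)^s,\quad G=\Delta+LR^s/s,\quad t=\Delta/R .$$

After at most $C(R/\delta)^{s+s'}$ steps, we have $a^*\in\partial F(a)$ and $\lambda\in N_D(b)$ with $\|a^*+\lambda\|\le\Delta/R$. Put $\xi=4\|a-b\|/\delta$. By the convexity of $\operatorname{dom}F$,

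$$\|a-z\|\le2R\max\{1,\operatorname{dist}(a,V)/\delta\}\le2R\max\{1,\xi\}.$$

Since $(a^*+\lambda,0)\in\partial\Phi(a,b)$, we have $\Phi(a,b)\le\Phi(z,z)+\frac\Delta R\|a-z\|$. Hence $3\xi^s\le1+2\max\{1,\xi\}$. This forces $\xi\le1$, that is, $\|a-b\|\le\delta/4$.

Next we halve the residual. Let $\rho=\delta/(4\ell)$, and suppose that we have $a^*\in\partial F(a)$ and $\lambda\in N_D(b)$ with

$$\|a-b\|\le\delta/2-\rho,\qquad\|a^*+\lambda\|\le t .$$

Take $\mu=\lambda$, $u=a-b$, $b_0=b$ and $L=3sRt/\rho^s$. For $(a',b')\in\operatorname{dom}F\times D$,

$$\Phi(a',b')-\Phi(a,b)\ge-t\|a'-a\|+L\omega(a'-b'-u).\tag{4.1}$$

If $\|a'-b'-u\|\le\rho$, then $a'\in V_\delta$, and so $\|a'-a\|\le2R$. In this case the right-hand side of (4.1) is at least $-2Rt$, and it is positive when $\|a'-b'-u\|=\rho$. By convexity, $\|a'-b'-u\|<\rho$ on the whole set $\{\Phi\le\Phi(a,b)\}$. This set contains all the iterates, and we may take $G=2Rt$.

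By Lemma 4.1, after at most $C(R/\rho)^{s'}$ steps the residual is at most $t/2$, while $\|a-b\|$ has grown by at most $\rho$. After $\ell$ such stages, the residual is at most $\varepsilon$ and $\|a-b\|\le\delta/2$. Lemma 2.2 ends the proof. □

We do not claim that these exponents are optimal. The class of spaces, however, cannot be enlarged, even if much more general steps are allowed.

Call a pair $f_1,f_2:X\to[0,+\infty]$ of convex and lower semicontinuous functions *normalized* if their domains lie in a weakly compact subset of the unit ball, and $f_1(z)+f_2(z)\le2$ for some $z$. A *query of size at most $\beta$* consists of an index $i$ and a continuous convex function $w:X\to\mathbb R$ with $|w|\le\beta$ on the unit ball. The answer is some minimizer of $f_i+w$. This covers proximal steps for any equivalent norm, Bregman steps with such kernels, and linear minimization.

**Definition 4.3.** A Banach space $X$ has the *uniform sequential sum rule* if, for all $\delta,\varepsilon\in(0,1)$, there are $N$, $\beta$ and a deterministic method with the following property. For every normalized pair, whichever minimizers are given as answers, the method makes at most $N$ queries of size at most $\beta$ and returns $x_i$ and $x_i^*\in\partial f_i(x_i)$ with

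$$\|x_1-x_2\|\le\delta,\qquad\|x_1^*+x_2^*\|\le\varepsilon .$$

**Theorem 4.4.** *A Banach space has the uniform sequential sum rule if and only if it is superreflexive.*

*Proof.* ($\Leftarrow$) Renorm $X$ by Theorem 2.4, and give $E=X\times X$ the $\ell_s$-sum norm. Then (2.2) holds in $E$, and each proximal step splits into two queries. Theorem 4.2 applies with $\Delta=2$. The change of norm affects $R$ and the tolerances only by fixed factors.

It remains to bound the size of the queries. The number of stages and the values of $L$ do not depend on the pair. The points $a_n$ lie in a fixed ball. The differences $a_n-b_n$ are uniformly bounded, because $L\omega(a_n-b_n)\le G$ in the first stage and $\|a_n-b_n\|\le\delta/2$ afterwards. Hence $u$ and $\mu$ are uniformly bounded too, and so is the size of the queries.

($\Rightarrow$) Suppose that $X$ is not superreflexive, and that a method with constants $N,\beta$ works for some $\delta<1/4$. We may assume that it makes exactly $N\ge1$ queries. Take an integer $k\ge4N^2(2\beta+1)$, and apply Theorem 2.5 with $J=2^{kN+1}$.

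We construct intervals of integers $I_0=\{1,\dots,J\}\supset I_1\supset\dots\supset I_N$, whose lengths are powers of $2$ with $|I_n|\ge2^{-k}|I_{n-1}|$. We also keep two finite sets $\mathcal L_1,\mathcal L_2\subset X\times[0,1]$, initially empty.

Let the $n$-th query be $(1,w)$. Put $S_0=I_{n-1}$, and let $S_{l+1}$ be the left half of $S_l$ for $l<k$. Let $m_l$ be the minimum of $\alpha+w(x)$ over

$$(x,\alpha)\in\operatorname{conv}\Big(\mathcal L_1\cup\big\{(y_h,\tfrac{n-1}N):h\in S_l\big\}\Big).$$

The numbers $m_l$ are nondecreasing and lie in $[-\beta,\beta+1]$. So $m_{l+1}-m_l\le1/(4N^2)$ for some $l<k$. For this $l$, set $I_n=S_l\setminus S_{l+1}$ and

$$P_n=\operatorname{conv}\Big(\mathcal L_1\cup\big\{(y_h,\tfrac{n-1}N):h\in S_{l+1}\big\}\cup\big\{(y_h,\tfrac nN):h\in I_n\big\}\Big).$$

Choose $(x,\alpha)$ minimizing $\alpha+w(x)$ on $P_n$. Answer $x$, and add $(x,\alpha)$ to $\mathcal L_1$. Let $\pi$ be the total weight of the third group of points in a representation of $(x,\alpha)$ as a convex combination. Then $m_l+\pi/N\le\alpha+w(x)\le m_{l+1}$, and so

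$$\pi\le1/(4N).\tag{4.2}$$

A query $(2,w)$ is answered in the same way, using $\mathcal L_2$ and right halves.

After the last query, define for each $t\in I_N$

$$f_i^t(x)=\min\big\{\alpha:(x,\alpha)\in\operatorname{conv}(\mathcal L_i\cup\{(y_t,1)\})\big\},$$

where $\min\emptyset=+\infty$. This is a normalized pair. Suppose that the $n$-th query had index $i$. By induction, all elements added later to $\mathcal L_i$ lie in $P_n+(\{0\}\times[0,\infty))$, and so does $(y_t,1)$. Hence the $n$-th answer minimizes $f_i^t+w$. All the answers are thus correct for every $t\in I_N$.

Choose $t<t'$ in $I_N$. The output must be valid for both pairs, so $x_1\in\operatorname{dom}f_1^t$ and $x_2\in\operatorname{dom}f_2^{t'}$. The functional $y_{t'}^*$ vanishes at $y_t$, and at the points $y_h$ of the second group in each query of index $1$. It is at most $1/2$ at every $y_h$. By (4.2) and induction on $n$, it is at most $1/8$ on $\operatorname{dom}f_1^t$. Symmetrically, it is at least $3/8$ on $\operatorname{dom}f_2^{t'}$. Therefore $\|x_1-x_2\|\ge1/4$, a contradiction. □

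## 5. Applications

### 5.1. Computing the sequential optimality conditions of a multi-composed problem

Let $X$ and $Y_0,\dots,Y_p$ be Hilbert spaces, where $p\ge2$ and $Y_i$ is ordered by a convex cone $K_i$. We minimize

$$\Theta=f+\varphi\circ h_0+g\circ h_1\circ\dots\circ h_p .$$

Here $h_0=\psi$ acts from $X$ to $Y_0$, $h_p$ from $X$ to $Y_p$, and $h_i$ from $Y_{i+1}$ to $Y_i$ for $1\le i<p$. We make the assumptions of [11, Section 4]:

- $f,\varphi,g$ are proper, convex and lower semicontinuous, and $\operatorname{dom}\Theta\ne\emptyset$;
- each $h_i$ is proper and $K_i$-convex, and has a closed epigraph;
- $\varphi,g,h_1,\dots,h_{p-1}$ are nondecreasing on their domains;
- each $h_i$ maps its domain into the domain of the function composed with it on the left.

Let $E$ be the Hilbert product space of the tuples $a=(x,y_0,y_1,(\xi_i,\eta_i)_{i=0}^p)$, and put

$$F(a)=f(x)+\varphi(y_0)+g(y_1)+\sum_{i=0}^p\iota_{\operatorname{epi}h_i}(\xi_i,\eta_i),$$

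$$V=\{a:\ x=\xi_0=\xi_p,\ \ y_0=\eta_0,\ \ y_1=\eta_1,\ \ \xi_{i-1}=\eta_i\ \ (2\le i\le p)\}.$$

A proximal step for $F$ consists of independent proximal steps for $f,\varphi,g$ and projections onto the sets $\operatorname{epi}h_i$.

By [11, Lemma 4.2], $\Theta(x)\le F(a)$ for $a\in V$. For $\bar x\in\operatorname{dom}\Theta$, equality holds at the *lift* of $\bar x$. This is the point $\bar a\in V$ with $x=\bar x$ and $\eta_i=h_i(\xi_i)$ for all $i$.

By [11, Lemma 4.5], a vector $a^*=(x^*,y_0^*,y_1^*,(\xi_i^*,-\eta_i^*)_i)$ is a subgradient of $F$ at $a\in\operatorname{dom}F$ exactly when

$$\begin{cases}x^*\in\partial f(x),\quad y_0^*\in\partial\varphi(y_0),\quad y_1^*\in\partial g(y_1),\\ \eta_i^*\in K_i^*,\quad\langle\eta_i^*,\eta_i-h_i(\xi_i)\rangle=0,\quad\xi_i^*\in\partial(\eta_i^*\circ h_i)(\xi_i)\quad(0\le i\le p),\end{cases}\tag{5.1}$$

where $K_i^*$ is the dual cone of $K_i$.

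**Theorem 5.1.** *Suppose that $F$ and $V$ satisfy* (A).

(a) *In at most* (3.3) *steps one obtains $a$ and $a^*$ satisfying* (5.1) *such that the components of $a$ identified by $V$ differ by at most $\sqrt2\,\delta$, and*

$$\begin{cases}\|x^*+\xi_0^*+\xi_p^*\|\le\sqrt3\,\varepsilon,\\ \|y_0^*-\eta_0^*\|,\ \ \|y_1^*-\eta_1^*\|,\ \ \|\xi_{i-1}^*-\eta_i^*\|\le\sqrt2\,\varepsilon\quad(2\le i\le p),\\ f(x)+\varphi(y_0)+g(y_1)\le\inf\Theta+7R\varepsilon .\end{cases}$$

(b) *Let $(a^k,a^{*k})$ be these outputs for tolerances $\delta\ge\delta_k\to0$ and $\varepsilon_k\to0$. Then $F(a^k)\to\min\Theta$, and the $x$-component of every weak cluster point of $(a^k)$ minimizes $\Theta$.*

(c) *Let $\bar x\in\operatorname{dom}\Theta$ have lift $\bar a$. Put $\hat a^k=\operatorname{prox}_F(\bar a+a^{*k})$ and $\hat a^{*k}=\bar a+a^{*k}-\hat a^k\in\partial F(\hat a^k)$. Then $\bar x$ minimizes $\Theta$ if and only if*

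$$\hat a^k\to\bar a,\qquad\operatorname{dist}(\hat a^{*k},V^\perp)\to0,\qquad F(\hat a^k)-F(\bar a)-\langle\hat a^{*k},\hat a^k-\bar a\rangle\to0.\tag{5.2}$$

*Proof.* (a) Apply Theorem 3.3, and write $\operatorname{dist}(a,V)\le\delta$ and $\|P_Va^*\|\le\varepsilon$ in components. The last estimate is (2.1), applied to the points $v\in V$ with $F(v)\le F(z)$. These satisfy $\|v-a\|\le7R$.

(b) The sequence $(a^k)$ is bounded, its weak cluster points lie in $V$, and $\limsup F(a^k)\le\inf_VF$ by (a). Both claims follow from the weak lower semicontinuity of $F$.

(c) Let $\theta_k\le0$ be the last quantity in (5.2). Suppose that $\bar x$ is optimal. By (2.1) and (b),

$$0\le e_k:=F(\bar a)-F(a^k)-\langle a^{*k},\bar a-a^k\rangle\le F(\bar a)-F(a^k)+\varepsilon_k\|\bar a-a^k\|\to0 .$$

The subgradient inequality at $a^k$ gives $F(\hat a^k)\ge F(\bar a)+\langle a^{*k},\hat a^k-\bar a\rangle-e_k$. This means that

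$$0\ge\theta_k\ge\|\hat a^k-\bar a\|^2-e_k .$$

Since $\|\hat a^{*k}-a^{*k}\|=\|\hat a^k-\bar a\|$, we obtain (5.2).

Conversely, for $v\in V$ we have $F(v)\ge F(\bar a)+\theta_k+\langle\hat a^{*k},v-\bar a\rangle$. Under (5.2), the right-hand side tends to $F(\bar a)$. □

**Remark 5.2.** The number $\theta_k$ is a sum of $p+4$ nonpositive terms. So (5.2), written in components, is the list of conditions of [11, Theorem 4.6] for $0\in\partial\Theta(\bar x)$, with sequences and norm limits. A single sequence $(a^{*k})$, computed without knowing any solution, certifies all the solutions.

**Remark 5.3.** Suppose that the domains of $f,\varphi,g,h_1,\dots,h_{p-1}$ lie in balls of radius $\rho\ge\delta$ about the origin. Then each of the $2p+5$ components of a point of $V_\delta\cap\operatorname{dom}F$ has norm at most $3\rho$. So (A) holds with $R=3\rho\sqrt{2p+5}$ and any $\Delta>\inf\Theta-\inf f-\inf\varphi-\inf g$. For fixed $\rho,\Delta,\delta,\varepsilon$, the number of steps is $O(\sqrt p)$. It does not depend on Lipschitz constants of the mappings $h_i$, whose product may grow exponentially with $p$.

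### 5.2. Monotone inclusions with large multipliers

Lemmas 3.1 and 3.2 use only monotonicity. They therefore apply to saddle point problems and variational inequalities. When one domain is bounded, the term $\Lambda/\varepsilon$ in the bound recalled in the introduction is replaced by a logarithm.

**Theorem 5.4.** *Let $A$ and $B$ be maximal monotone operators on a Hilbert space, with $\|a\|\le R$ on $\operatorname{dom}A$. Let $\Lambda>0$, and suppose that $\hat\lambda\in B\hat a$ and $-\hat\lambda\in A\hat a$ for some $\hat a$ and some $\hat\lambda$ with $\|\hat\lambda\|\le\Lambda$. Let $0<\delta\le R$ and $\varepsilon>0$. Then one obtains $a^*\in Aa$ and $\lambda\in Bb$ with $\|a-b\|\le\delta$ and $\|a^*+\lambda\|\le\varepsilon$ by evaluating resolvents of each operator at most*

$$9\,\frac R\delta\Big(1+\log^+\frac{3\Lambda\delta}{R\varepsilon}\Big)$$

*times.*

*Proof.* Run the method of Section 3 with $M=\lceil6R/\delta\rceil$ and $\gamma_0=R/\Lambda$. By Lemmas 3.1 and 3.2,

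$$\|u_n\|^2+\|d_n\|^2\le\mathcal E_0+\kappa R^2\le30R^2/M^2 .$$

Hence $\|u_n\|\le\delta$ and $\|b_n\|\le2R$. Since $\gamma_nr_n=-qd_n-\sigma b_n$, we get

$$\|r_n\|\le\frac{8R}{M\gamma_n}\le\frac{3\Lambda\delta}R\,e^{-n/(M+1)}.$$

So some $n\le1+(M+1)\log^+\frac{3\Lambda\delta}{R\varepsilon}$ is sufficient. Each operator is used at most $M+1+n$ times, and $M+2\le9R/\delta$. □
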